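# A minimax algorithm for scratch games, down to the last ticket

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a scratch game problem, each arm is a finite list of tickets drawn without replacement. Once every ticket is scratched, all policies have earned the same amount, so the regret against the optimal static policy rises and then returns to zero. We ask how fast it can be paid back. We determine the minimax regret, up to a universal constant, at every time and for every vector of game sizes. The rising and falling parts of the curve obey different laws, and a single index policy attains both without knowing the horizon. This policy ignores the second half of the rewards of each game. In contrast, the UCBWR policy can miss the optimal rate near the end by a factor of order $\sqrt n$ on games of $n$ tickets.

**Keywords:** Multi-armed bandits, scratch games, minimax regret, drawing without replacement

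## 1. Introduction

A bandit player repeatedly selects one of $K$ arms and observes only the reward of that arm. With unlimited arms, the cost of a poor choice is never recovered. The scratch games of Féraud and Urvoy (2012) are different: each arm holds finitely many tickets, and a good ticket that has been overlooked remains available. At what rate can a player recover what she has lost? Can she recover it at the best rate while also losing as little as possible at the start?

Féraud and Urvoy ask for a policy that is efficient at all times. They note that all policies coincide when the stock is exhausted, and then concentrate on the case where few tickets are scratched. The opposite case also arises in their applications. A sender who can afford most of an emailing list must decide whom to leave out, and the loss should be measured against the number left out.

In this paper, we find the whole minimax regret curve for arbitrary game sizes, and one policy that follows it. For $K$ games of $n$ tickets, the curve rises like $\min\{t,\sqrt{Kt}\}$. When $s<Kn/2$ tickets remain, it has fallen to the order of
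$$s\,\min\Big\{1,\sqrt{\tfrac1n\log\min(K,Kn/s)}\Big\}.$$

## 2. Related works

Féraud and Urvoy (2012) introduced UCBWR and bounded its number of plays of a suboptimal game. Féraud and Urvoy (2013) added unknown starting dates, with adversarial and Bayesian algorithms. Arms with limited budgets and independent draws are studied by Slivkins (2013) and Gaucher (2020). With independent draws, an exhaustible arm can also be viewed as a rotting arm, for which Seznec et al. (2019) obtain regret $O((\sqrt{Kt}+K)\sqrt{\log t})$. To our knowledge, none of these works determines how the regret returns to zero, or its minimax dependence on the sizes.

The closest result concerns semi-bandits. For a player who selects $m$ of $K$ arms in each of $n$ rounds, Zimmert et al. (2019) obtain the optimal rates $\sqrt{mKn}$ for $m\le K/2$ and $(K-m)\sqrt{n\log(K/(K-m))}$ otherwise. This corresponds to equal sizes, independent draws, and a single horizon $t=mn$ known in advance. In that case the asymmetry between the two halves is theirs. We treat arbitrary sizes, draws without replacement, and all horizons in one run.

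Our index builds on MOSS (Audibert and Bubeck, 2009), its anytime version (Degenne and Perchet, 2016) and its version with arm-dependent parameters (Lattimore, 2015). The split into overplayed and underplayed arms is standard, as in Seznec et al. (2019). The lower bounds adapt the change of measure of Auer et al. (2002) and the fair coin argument of Cesa-Bianchi et al. (1997), with a simple form of contention resolution (Chekuri et al., 2014).

## 3. Problem setup: the regret curve of scratch games

There are $K\ge2$ games, with known sizes $N_1\ge\dots\ge N_K\ge1$. Let $N=\sum_iN_i$ and $L=N-N_1$. Game $i$ is an unknown list of $N_i$ rewards in $[0,1]$, with mean $\mu_i$. The lists are shuffled uniformly and independently.

At time $k$ the player scratches the next ticket of a game $i_k$ that is *alive*, meaning not exhausted. After $t$ steps, she has scratched $n_i(t)$ tickets of game $i$ and gained $G(t)$. We write $\hat\mu_i(m)$ for the mean of the first $m$ tickets of game $i$.

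An *allocation of size $u$* is a real vector $x$ with $0\le x_i\le N_i$ and $\sum_ix_i=u$. The optimal static policy OS exhausts the games in decreasing order of means. It plays game $i_t^*$ at time $t$, its counts are $n_i^*(t)$, and its expected gain is
$$g^*(t)=\sum_in_i^*(t)\mu_i=\max_{x\text{ of size }t}\ \sum_ix_i\mu_i .$$
We define the weak regret and its minimax value by
$$R(t)=g^*(t)-E[G(t)],\qquad R^*(t)=\inf_{\text{policies}}\ \sup_{\text{lists}}R(t).$$
The infimum includes randomized policies tuned to $t$.

This definition differs from the formula of Féraud and Urvoy (2012) in two respects. The benchmark is the cumulated gain of OS, as in Gaucher (2020), which is at least their $t\mu_{i_t^*}$. We also keep the true expected gain, which without replacement need not equal $\sum_iE[n_i(t)]\mu_i$ (see Section 5.3).

The curve is described by two functions of $N_2,\dots,N_K$. The first is
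$$\Phi(t)=\sum_{i=2}^K\sqrt{M_i(t)},\qquad M_i(t)=\min(N_i,\,t/i).$$
The second, $\beta(s)$, is the unique positive root of
$$\sum_{i=2}^K\frac{\min(N_i,s)}{\sqrt{N_i}}\,e^{-\beta^2N_i}=s\beta. \tag{1}$$
Dividing (1) by $s$ shows that $\beta(s)$ is nonincreasing. Then (1) shows that $s\beta(s)$ is nondecreasing. We set
$$\rho(t)=\begin{cases}\min\{t,\Phi(t)\}&\text{if }t\le N/2,\\ s\min\{1,\beta(s)\}&\text{if }t>N/2,\text{ where }s=N-t.\end{cases}$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

## 4. A minimax algorithm for scratch games

Let $h_i=\lfloor N_i/2\rfloor$. Put $B_i(0,k)=1$ and, for $1\le m\le h_i$,
$$B_i(m,k)=\hat\mu_i(m)+8\sqrt{\frac{1+\log_+(M_i(k)/m)}{m}}+14\,\beta(N-k+1)\sqrt{\frac{N_i}{m}}\;\mathbf 1\{k>N/2\}.$$
The first bonus depends on the rank of the game by size. The second grows as the stock shrinks, which makes it increasingly unlikely that a good game is left behind. The estimate is frozen after $h_i$ tickets because, for a fixed list, good rewards in a nearly finished game mean poor remaining tickets. We call the policy MOSSWR (Figure 1).

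> **If $N_1\le L$:** at each time $k$, play the alive game that maximizes $B_i(\min(n_i(k-1),h_i),k)$, breaking ties by the smallest $i$.
>
> **If $N_1>L$:** run the rule above as if game 1 had $L$ tickets. After step $L$, pause it and scratch $N_1-L$ tickets of game 1 without recording them. Then resume.

*Figure 1: The MOSSWR policy.*

**Theorem.** *There is a universal constant $C$ such that, for all sizes, all lists and all $1\le t<N$, MOSSWR satisfies $R(t)\le C\rho(t)$. Conversely, $R^*(t)\ge\rho(t)/480$, even for binary rewards.*

Thus knowing the horizon is worth at most a constant factor. The main difficulty is that a ticket which should be kept until the end may be scratched very early, when estimates are still poor. Steps 4 and 5 control this loss.

**Proof.** Every policy has $R(t)\le\min(t,N-t)$. For the upper bound it therefore suffices to prove $R(t)\lesssim\Phi(t)$ for $t\le N/2$, and $R(t)\lesssim s\beta(s)$ for $t>N/2$. In Steps 1 to 5 we assume $N_1\le L$.

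**Step 1: inequalities on the sizes.** For $k\le t\le N$ we have $M_i(k)\ge(k/t)M_i(t)$. Since $iN_i\le N$, we also have $M_i(k)\ge kN_i/N$. For any allocation $x$ of size at most $u$, we claim:
$$\sum_{i\ge2}\frac{x_i}{\sqrt{N_i}}\le4u\beta(u), \tag{2}$$
$$\sum_{i\ge1}\frac{\min(N_i,u)}{\sqrt{N_i}}e^{-\beta(u)^2N_i}\le5u\beta(u), \tag{3}$$
$$\sum_{i\ge1}\Big(\sqrt{M_i(u)}+\frac{x_i}{\sqrt{M_i(u)}}\Big)\lesssim\Phi(u). \tag{4}$$

Inequality (2) follows from (1) and $N_i^{-1/2}\le\beta+e^{1-\beta^2N_i}N_i^{-1/2}$. It does not need $N_1\le L$.

Let $y$ be an allocation of size $\min(u,L)$ with $y_1=0$. The term $i=1$ of (3) is at most $\min(u,L)/\sqrt{N_1}\le\sum_iy_i/\sqrt{N_i}$. So (1) and (2) give (3).

The $(i-1)$-th largest of $x_2,\dots,x_K$ is at most $\min(N_i,u/(i-1))\le2M_i(u)$. Hence $\sum_{i\ge2}\sqrt{x_i}\le\sqrt2\,\Phi(u)$. Applied to $y$, this gives $\sqrt{x_1}\le\sqrt{M_1(u)}\le\sqrt2\,\Phi(u)$, which bounds the first sum in (4). In the second sum, a game with $M_i(u)=N_i$ contributes at most $\sqrt{x_i}$. If $i_0$ is the largest index among the other games, these together contribute at most $\sqrt{i_0u}=i_0\sqrt{M_{i_0}(u)}\le\sum_i\sqrt{M_i(u)}$. This proves (4).

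**Step 2: deviations of the indices.** Let $W_i(m)=m(\hat\mu_i(m)-\mu_i)$, with $W_i(0)=0$. We use two classical facts:

- $W_i(n)/(N_i-n)$ is a martingale for $0\le n<N_i$ (Serfling, 1974).
- $Ee^{aW_i(m)}\le e^{a^2m/8}$ for real $a$ (Hoeffding, 1963).

For $n\le m\le h_i$ we have $(N_i-m)/(N_i-n)\ge1/2$. Doob's inequality therefore gives
$$P\Big(\max_{n\le m}|W_i(n)|\ge x\Big)\le2\inf_{a>0}e^{-ax/2+a^2m/8}=2e^{-x^2/(2m)}.$$

For real $M>0$, let $\ell_M(m)=1+|\log(M/m)|$. Let $Z_i(M)$ be the least $z\ge0$ such that
$$|W_i(m)|\le\sqrt m\,\big(4\sqrt{\ell_M(m)}+z\big)\quad\text{for all }1\le m\le h_i .$$
Apply the maximal inequality on each block $Me^{l-1}<m\le Me^l$, $l\in\mathbb Z$. On these blocks $\ell_M\ge j$, where each integer $j\ge1$ occurs twice. Thus, for $z\ge0$,
$$P(Z_i(M)>z)\le4\sum_{j\ge1}e^{-(16j+z^2)/(2e)}\le\tfrac14e^{-z^2/6}. \tag{5}$$

*Underestimation.* Let $U_i(k)=\max_{0\le m\le h_i}(\mu_i-B_i(m,k))_+$. It depends only on the order of game $i$. It is nonincreasing in $k$, because $B_i(m,k)$ is nondecreasing.

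Take $M=M_i(k)$ and $Z=Z_i(M)$. For $1\le m\le M$, we have $\mu_i-B_i(m,k)\le(Z-4\sqrt{\ell_M(m)})/\sqrt m$, which is positive only if $m>Me^{-Z^2/16}$. For $m>M$, we have $\ell_M(m)\le m/M$, so the difference is at most $(4+Z)/\sqrt M$. Hence $U_i(k)\le(4+Z)e^{Z^2/32}/\sqrt M$, and (5) gives
$$E[U_i(k)^2]\lesssim1/M_i(k). \tag{6}$$
If $1\le m\le b\le16M_i(k)$, then $\ell_b(m)\le4(1+\log_+(M_i(k)/m))$. Consequently, for $m\le b\le 16M_i(k)$,
$$B_i(m,k)<\mu_i\ \Longrightarrow\ Z_i(b)>14\,\beta(N-k+1)\sqrt{N_i}\,\mathbf 1\{k>N/2\}. \tag{7}$$

*Overestimation.* Let $\theta_k$ be the index of the game played at time $k$, and let $o_k=(\theta_k-\mu_{i_k})_+$. Every game alive at time $k$ satisfies
$$\mu_i\le\theta_k+U_i(k). \tag{8}$$
Suppose that the $p$-th ticket of game $i$ is scratched at time $k$. If $p=1$, then $o_k\le1$. Otherwise the index uses between $p/3$ and $p$ rewards. In both cases, for any $M\ge M_i(k)$,
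$$o_k\lesssim\frac{Z_i(M)+\sqrt{\ell_M(p)}+\beta(N-k+1)\sqrt{N_i}\,\mathbf 1\{k>N/2\}}{\sqrt p}. \tag{9}$$
Since $\ell_M(p)\le\ell_M(n)+\log(n/p)$ for $p\le n$, we also have
$$\sum_{p\le n}\sqrt{\ell_M(p)/p}\lesssim\sqrt{n\ell_M(n)}\le\sqrt M+n/\sqrt M. \tag{10}$$

*Non-replacement.* Write $n_i=n_i(t)$, $n_i^*=n_i^*(t)$ and $\bar R=\sum_i(n_i^*-n_i)\mu_i$. Then $R(t)=E\bar R-\sum_iEW_i(n_i)$.

The whole sequence of choices is determined by the first $h_i$ tickets of the games. Given these tickets, $W_i(n)$ has mean $W_i(h_i)(N_i-n)/(N_i-h_i)$ for $n\ge h_i$. With $m_i=\min(n_i,h_i)$, we obtain
$$R(t)\le E\bar R+E\sum_i|W_i(m_i)|\min\Big\{1,\frac{2(N_i-n_i)}{N_i}\Big\}. \tag{11}$$

**Step 3: the first half.** Let $t\le N/2$ and $\Omega=\sum_{k\le t}o_k$. Use (9) and (10) with $M=M_i(t)$, together with $Z\sqrt n\le Z^2\sqrt M+n/\sqrt M$. They give
$$\Omega+\sum_i|W_i(m_i)|\lesssim\sum_i\Big(\big(1+Z_i(M_i(t))^2\big)\sqrt{M_i(t)}+\frac{n_i}{\sqrt{M_i(t)}}\Big).$$
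By (4) and (5), the right side has expectation $\lesssim\Phi(t)$. It remains to bound $E\bar R$.

Let $\vartheta=\min_{t/4<k\le t}\theta_k$, $\nu=\mu_{i^*_{\lceil t/2\rceil}}$ and $w_i=n_i^*(\lceil t/2\rceil)$. Fewer than $t/2$ tickets belong to games of mean above $\nu$. So at least $t/4$ plays in $(t/4,t]$ are of games of mean at most $\nu$, and
$$(t/4)(\vartheta-\nu)_+\le\Omega .$$
At a time $k\le t/4$, the alive games carry $w$-weight at least $t/4$. Averaging (8) over them gives
$$\nu-\theta_k\le\frac4t\sum_iw_iU_i(k).$$

Now $\bar R=\sum_i(n_i^*-n_i)(\mu_i-\vartheta)$. The games with $n_i<n_i^*$ are alive throughout, so (8) applies to them. The other games contribute at most $\sum_{k\le t}(\vartheta-\mu_{i_k})_+\le\Omega+\sum_{k\le t/4}(\vartheta-\theta_k)_+$. Therefore
$$\bar R\le\sum_in_i^*U_i(\lfloor t/4\rfloor+1)+2\Omega+\frac4t\sum_{k\le t/4}\sum_iw_iU_i(k).$$
By (6), $EU_i(k)\lesssim\sqrt{t/k}\,/\sqrt{M_i(t)}$. Since $\sum_{k\le t}\sqrt{t/k}\le2t$, inequality (4) gives $E\bar R\lesssim\Phi(t)$.

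**Step 4: the largest index is rarely low at the start.** In this step and the next, let $\nu=\mu_{i^*_{\lceil N/4\rceil}}$. Define $H_p=\max_{p\le k\le N/16}(\nu-\theta_k)_+$, with $H_p=0$ if the range is empty. We show that, whatever the number of games,
$$EH_p\lesssim p^{-1/2}. \tag{12}$$

Call a game *good* if $\mu_i\ge\nu$. Fix an integer $q\le N/16$ and put $b_i=16qN_i/N\le\min(N_i,16M_i(q))$. The good games have total weight $b=\sum_{\text{good}}b_i\ge4q$.

Suppose that $\theta_k<\nu-\varepsilon$ for some $k\in[q,2q)$, where $\varepsilon>0$. The good games with $n_i(k-1)\ge b_i$ have total weight less than $2q\le b/2$. Every other good game is alive, and its index uses some $m<b_i$ rewards, with
$$B_i(m,q)\le B_i(m,k)<\mu_i-\varepsilon .$$
By (7), the event $F_i=\{U_i(q)>\varepsilon,\ Z_i(b_i)>0\}$ holds for each such game. Hence $X=\sum_{\text{good}}b_i\mathbf 1_{F_i}\ge b/2$.

The events $F_i$ are independent. By (5), $EX\le b/4$. By (6), $P(F_i)\lesssim1/(\varepsilon^2b_i)$, so $\operatorname{Var}X\lesssim b/\varepsilon^2$. Chebyshev's inequality gives $P(X\ge b/2)\lesssim1/(\varepsilon^2q)$. Integrating in $\varepsilon$ yields $E\max_{q\le k<2q}(\nu-\theta_k)_+\lesssim q^{-1/2}$. Summing over $q=p,2p,4p,\dots$ proves (12).

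**Step 5: the second half.** Let $s=N-t<N/2$, and write $Z_i=Z_i(N_i)$. Any random allocation $x$ of size at most $u$ satisfies
$$E\sum_ix_i\frac{1+Z_i}{\sqrt{N_i}}\lesssim u\beta(u). \tag{13}$$
Indeed, $1+Z\le y+(1+Z)e^{((1+Z)^2-y^2)/9}$ for $y\ge0$. Take $y=3\beta(u)\sqrt{N_i}$, bound $x_i$ by $\min(N_i,u)$ in the second term, and apply (5) and (3).

Next, let $1\le v\le u$, and let $x$ be a random integer allocation of size at most $u$. Let $I$ be a set of plays, all at times at most $N-v$, that use only the last $x_i$ tickets of each game $i$. Then
$$E\sum_{k\in I}o_k\lesssim u\beta(v). \tag{14}$$
To see this, take $M=N_i$ in (9) and bound the $\beta$ term by $\beta(v)\sqrt{N_i}$. The resulting bound decreases in $p$, so its sum over the last $x_i$ tickets is at most $x_i/N_i$ times its full sum. By (10), this is $\lesssim x_i(\beta(v)+(1+Z_i)/\sqrt{N_i})$. Now apply (13).

*Phases.* We divide time backward from $t$, starting with $s_0=s$. While $s_j<N/4$, let $s_{j+1}$ be the least integer $u\in(s_j,\lceil N/2\rceil]$ with $\beta(u)<\beta(s_j)/2$, or $\lceil N/2\rceil$ if there is none. Stop at the first $J$ with $s_J\ge N/4$. Since $u\beta(u)$ is nondecreasing, for $j<J$ we have
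$$s_{j+1}\ge2s_j,\qquad\beta(s_{j+1})\ge\beta(s_j)/4,\qquad\beta(s_j)\le2^{-j}\beta(s). \tag{15}$$
The phases are the integer intervals $I_j=(N-s_{j+1},N-s_j]$ for $j<J$, and $I_J=(N/16,N-s_J]$. Let $k_j$ be the first time in $I_j$, and set
$$\vartheta_j=\min_{k\in I_j}\theta_k,\qquad V_j=\sum_i\min(N_i,s_j)\,U_i(k_j).$$
We claim that
$$EV_j\lesssim s_j\beta(s_j)\qquad(0\le j\le J). \tag{16}$$
For $j<J$ we have $k_j>N/2$. By (7) with $b=N_i$, and by (15), $U_i(k_j)>0$ implies $Z_i>3.5\,\beta(s_j)\sqrt{N_i}$. This has probability at most $e^{-2\beta(s_j)^2N_i}$. The Cauchy–Schwarz inequality and (6) give $EU_i(k_j)\lesssim e^{-\beta(s_j)^2N_i}/\sqrt{N_i}$, and (3) gives (16). For $j=J$, (6) gives $EV_J\lesssim\sum_i\sqrt{N_i}$, and we apply (13) to $x_i=N_i/4$ with $u=s_J$.

*Comparing consecutive phases.* Let $j<J$. Every game played in $I_j$ was alive throughout the earlier phase $I_{j+1}$. By (8), its mean is at most $\vartheta_{j+1}+U_i(k_{j+1})$. Summing over the plays of $I_j$ gives
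$$|I_j|(\vartheta_j-\vartheta_{j+1})\le V_{j+1}+\sum_{k\in I_j}o_k .$$
We have $|I_j|\ge s_{j+1}/2$. Apply (16), and apply (14) to the $s_{j+1}$ tickets that remain at the start of $I_j$, with $v=s_j$. This yields $E(\vartheta_j-\vartheta_{j+1})_+\lesssim\beta(s_j)$.

In $I_J$, at least $\lfloor N/2\rfloor-N/16-N/4\ge N/48$ plays are of games of mean at most $\nu$. So (14), with $u=N$ and $v=s$, gives $E(\vartheta_J-\nu)_+\lesssim\beta(s)$. By (15), the variable
$$D=(\vartheta_J-\nu)_++\sum_{j<J}(\vartheta_j-\vartheta_{j+1})_+$$
satisfies $ED\lesssim\beta(s)$. Moreover, if the $p$-th ticket of a game is scratched at a time $k\le t$, then
$$\vartheta_0-\theta_k\le D+H_p. \tag{17}$$
For $k>N/16$ this holds because $k$ lies in a phase. For $k\le N/16$ it holds because $k\ge p$.

*The regret.* Let $I$ be the set of plays up to time $t$ that scratch a ticket of some game $i$ with rank $p>n_i^*$. Then $|I|=\sum_i(n_i-n_i^*)_+\le s$, and
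$$\bar R=\sum_i(n_i^*-n_i)_+(\mu_i-\vartheta_0)+\sum_{k\in I}(\vartheta_0-\mu_{i_k}).$$
Since $(n_i^*-n_i)_+\le\min(N_i,s)$, inequalities (8) and (17) give
$$\bar R\le V_0+\sum_{k\in I}o_k+sD+\sum_i\sum_{n_i^*<p\le N_i}H_p .$$
The first three terms have expectation $\lesssim s\beta(s)$, by (16), by (14) with $u=v=s$, and by the bound on $ED$. By (12), the last term has expectation $\lesssim\sum_i(N_i-n_i^*)/\sqrt{N_i}$, which is $\lesssim s\beta(s)$ by (13).

Finally, $|W_i(m_i)|\le(4+Z_i)\sqrt{N_i}$. So (13) with $x_i=N_i-n_i$ bounds the last term of (11), and $R(t)\lesssim s\beta(s)$.

**Step 6: a dominant game.** Suppose that $N_1>L$. By exchangeability, we may set the unrecorded tickets aside at random before play begins. The rest of game 1 is a list of size $L$ whose mean has expectation $\mu_1$.

Let $a=\min\{(t-L)_+,N_1-L\}$ be the number of unrecorded plays by time $t$. Their expected gain is $a\mu_1$. Every allocation of size $t$ has $x_1-a\in[0,L]$, and the static gain is convex in the means. By Jensen's inequality, $R(t)$ is therefore at most the expected regret of the reduced problem at time $t-a$.

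The reduced problem has the same $\Phi$ and $\beta$. This settles $t\le L$ and $t>N_1$. For $L<t\le N_1$ we get $R(t)\lesssim\Phi(L)\le\Phi(t)$. In that range $s\ge L$, so (2) also gives $\Phi(L)\le\sum_{i\ge2}\sqrt{N_i}\le4s\beta(s)$. The upper bound is proved.

**Step 7: a construction for the lower bounds.** The sizes are now arbitrary. Let $A$ be one of the two classes $\{2,4,\dots\}$ and $\{3,5,\dots\}$. The map $i\mapsto i-1$ shows that the games outside $A$ hold at least $N/2$ tickets.

Fix $u\le N/2$ and let $c_i=\min(N_i,u)$. Given independent events $F_i$, $i\in A$, of probabilities $\pi_i$, put
$$y_i=c_i\mathbf 1_{F_i}\,\frac{u}{u+\sum_{j\in A\setminus\{i\}}c_j\mathbf 1_{F_j}},\qquad Q=\sum_{i\in A}\pi_ic_i .$$
Then $\sum_{i\in A}y_i\le u$. Complete $y$ to an allocation of size $u$ by filling the games outside $A$ in proportion to their sizes. Jensen's inequality gives
$$Ey_i\ge\pi_ic_i\,\frac{u}{u+Q}\qquad(i\in A). \tag{18}$$
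Below we draw the binary lists at random, independently across games and exchangeably within each game. A lower bound on the average regret is then a lower bound on $R^*(t)$.

**Step 8: lower bound in the first half.** Choose $m>0$ so that the numbers $x_i=\min(N_i,m)$, $i\ge2$, sum to $\min(t,L)$. Let $S=\sum_{i\ge2}\min(x_i,\sqrt{x_i})$.

If $m<1$, then $S=t$. If $t\ge L$, then $S\ge\Phi(t)$. Otherwise $t/\sqrt m\le S$, and splitting the sum $\Phi(t)$ at $i=t/m$ gives $\Phi(t)\le2t/\sqrt m+S\le3S$. In all cases $S\ge\rho(t)/3$. Choose the class $A$ that carries at least half of $S$.

Take $u=t$. For $i\in A$, let
$$a_i=x_i/4,\qquad\pi_i=a_i/c_i\le1/4,\qquad\varepsilon_i=\frac1{4\sqrt{\max(1,x_i)}} .$$
Set $p_i=\frac12+\varepsilon_i$ on $F_i$ and $p_i=\frac12-\varepsilon_i$ otherwise. Outside $A$, set $p_i=\frac12$. Given $p$, the tickets are independent Bernoulli variables with these parameters. Since $Q\le t$, (18) gives
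$$Eg^*(t)-t/2\ge\tfrac12\sum_{i\in A}a_i\varepsilon_i .$$

Any policy has $EG(t)-t/2=\sum_{i\in A}E[n_i(p_i-\frac12)]$. Fix $i$ and let $v=E[n_i\mid F_i^c]$. By the chain rule, the relative entropy of the history given $F_i^c$ with respect to the history given $F_i$ is at most $16\varepsilon_i^2v$. Since $n_i\le c_i$, Pinsker's inequality gives $E[n_i\mid F_i]\le v+c_i\varepsilon_i\sqrt{8v}$. Hence
$$E[n_i(p_i-\tfrac12)]\le\varepsilon_i\big(a_i\varepsilon_i\sqrt{8v}-v/2\big)\le4a_i^2\varepsilon_i^3\le a_i\varepsilon_i/16 .$$
As $a_i\varepsilon_i=\min(x_i,\sqrt{x_i})/16$, we conclude that $R^*(t)\ge7S/512\ge\rho(t)/480$.

**Step 9: lower bound in the second half.** Let all tickets be independent fair coins. Every policy gains $t/2$ on average. With $\xi_i=\frac12-\mu_i$, it follows that
$$R^*(t)\ge Eg^*(t)-t/2=E\max_{y\text{ of size }s}\ \sum_iy_i\xi_i .$$
Let $\lambda=\min(1,\beta(s))$, $d_i=\max(\lambda,N_i^{-1/2})/10$ and $F_i=\{\xi_i\ge d_i\}$. We check that $\pi_i\ge e^{-\lambda^2N_i}/12$. Write $n=N_i$ and $Y=2n\xi_i$, a sum of $n$ independent signs.

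- If $n\lambda^2<4$, the Paley–Zygmund inequality for $Y^2$ and symmetry give $P(Y\ge\sqrt n/2)\ge3/32$. This event implies $F_i$.
- If $n\lambda^2\ge4$, the same inequality for $e^{\lambda Y}$ gives $P(e^{\lambda Y}\ge\frac12\cosh^n\lambda)\ge\frac14(1+\tanh^2\lambda)^{-n}\ge\frac14e^{-n\lambda^2}$. Since $\log\cosh\lambda\ge5\lambda^2/12$, this event implies $Y\ge n\lambda/5$, which is $F_i$.

Choose the class $A$ that carries at least half of the sum in (1), and apply Step 7 with $u=s$. The games outside $A$ contribute zero on average, by independence. Hence
$$R^*(t)\ge\frac{s}{s+Q}\sum_{i\in A}\pi_ic_id_i .$$
If $Q\ge s$, then $d_i\ge\lambda/10$ bounds this below by $s\lambda/20$. If $Q<s$, then $d_i\ge N_i^{-1/2}/10$ and $\lambda\le\beta(s)$ bound it below by $s\beta(s)/480$. ∎

Step 9 shows more than the stated bound. In the second half, fair coins, for which there is nothing to learn, are already the worst case up to a constant.

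**Corollary.** *If all games have $n$ tickets, then*
$$R^*(t)\asymp\begin{cases}\min\{t,\sqrt{Kt}\}&\text{if }t\le N/2,\\[2pt] s\min\Big\{1,\sqrt{\frac1n\log\min(K,N/s)}\Big\}&\text{if }s=N-t<N/2.\end{cases}$$

**Proof.** We always have $\Phi(t)\le2\sqrt{Kt}$. For $t\le N/2$, each of its $K-1$ terms is at least $\sqrt{t/K}$.

For the second half, let $z=\beta(s)\sqrt n$ and $\Lambda=\min(K,N/s)\ge2$. Equation (1) reads $ze^{z^2}=(1-1/K)\Lambda$, so $z\asymp\sqrt{\log\Lambda}$. ∎

## 5. Results on synthetic problems

The following examples are worked out analytically.

### 5.1. Pareto sizes

Let $N_i=\lceil N_1/i\rceil$ with $K\le N_1$. This is the typical profile of the Pareto sizes used by Féraud and Urvoy (2012), and $N\asymp N_1\log K$. Summation gives $\Phi(t)\asymp\sqrt{K\min(t,N_1)}$.

For $s\ge N_1$, equation (1) gives $s\beta(s)\le\sum_i\sqrt{N_i}\lesssim\sqrt{KN_1}$. Inequality (2) with $x_i=N_1/K$ gives the reverse bound. Thus
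$$R^*(t)\asymp\sqrt{KN_1}\qquad\text{for }N_1\le t\le N-N_1 .$$
Up to constants, the curve is flat over all but a fraction $O(1/\log K)$ of the run.

### 5.2. An adaptive benchmark

The fast descent cannot be deduced from a regret bound against an adaptive player who knows the lists. Take fair coins, $s<N/2$, and integers $x_i\le N_i$ for $i\in A$ with sum at most $s$.

Such a player can scratch all but $x_i$ tickets of each game in $A$. She then finishes the games whose remainder sums to at least $x_i/2$, and continues outside $A$ in a fixed order until time $t$. Her expected gain exceeds $t/2$ by
$$\sum_{i\in A}E\big(\mathrm{Bin}(x_i,\tfrac12)-x_i/2\big)_+\gtrsim\sum_{i\in A}\sqrt{x_i}.$$
With equal sizes, every learner therefore has worst-case regret $\gtrsim\min(s,\sqrt{Ks})$ against her. For two games this is $\sqrt s$, while the minimax weak regret is of order $s/\sqrt n$.

### 5.3. Identical games

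**Proposition.** *Fix $K$ and $1\le s\le K/2$. Let every game have $n$ binary tickets, exactly half of them winning. As the even integer $n$ tends to infinity, UCBWR has $R(N-s)\ge s/4-o(1)$, whereas MOSSWR has $R(N-s)\lesssim s\sqrt{(\log K)/n}$.*

**Proof.** The second claim follows from the theorem and the corollary.

After $m$ draws of a game, its UCBWR index at time $k$ is $\hat\mu_i(m)+\sigma_m\sqrt{2\log k}$, where $\sigma_m^2=(n-m+1)/(nm)$. Serfling's inequality states that $P(\hat\mu_i(m)\le\frac12-y\sigma_m)\le e^{-2y^2}$ for $y>0$. For $1\le m\le n-2$, take
$$y_m=\Big(1-\sqrt{2/(n-m+1)}\Big)\sqrt{2\log(n-1)}-1 .$$
If $n-m\ge31$, then $e^{-2y_m^2}\le n^{-9/4+o(1)}$, uniformly in $m$. The other 29 values of $y_m$ tend to infinity. So, with probability $1-o(1)$, we have $\hat\mu_i(m)>\frac12-y_m\sigma_m$ for all $i$ and all $m\le n-2$.

Now $\frac1{2(n-1)}\le\sigma_{n-1}\le\sigma_m\sqrt{2/(n-m+1)}$ and $\hat\mu_i(n-1)\le\frac12+\frac1{2(n-1)}$. On the event above, at any time $k\ge n-1$, a game with two or more tickets left therefore has a larger index than a game with one. So UCBWR reaches the state where every game has one ticket left.

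In that state the bonuses are equal, and the games whose last ticket loses have the higher empirical mean. They are played first. The final $s$ tickets thus contain $\min(s,X)$ winners, where $X\sim\mathrm{Bin}(K,\frac12)$ counts the winning last tickets. Considering $s$ disjoint pairs of games gives $E\min(s,X)\ge3s/4$. OS leaves $s/2$ winners on average, and the claim follows. ∎

All means are equal in this example, so the loss is invisible to an analysis that counts plays of suboptimal games.

## 6. Conclusion

We have determined the minimax weak regret of scratch games, up to a universal constant, for all sizes and all times. It rises according to $\Phi$ and is paid back according to $\beta$, and one deterministic policy is optimal along the whole curve. That policy widens its confidence bounds as the stock runs out and stops updating them halfway through each game. We have not optimized the constants or tested the policy on data.
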